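# Transelliptical Graphical Models under the Most Favorable Radial Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Han and Zhang showed that Kendall's tau recovers a sparse transelliptical graph on $d$ variables from $n$ observations at the rate $\sqrt{(\log d)/n}$, whatever the radial law. We ask how far this rate can be improved when the radial law is known and as favorable as possible, while the marginal transformations stay unknown. For bounded degree, bounded condition number, large $d$, and $n$ between a power of $\log d$ and a fixed power of $d$, the answer is
$$r_{n,d}=n^{-1/2}\min(1,\,d/n)$$
up to logarithmic factors. We prove that no radial law allows a faster rate, and we construct a radial law and a rank-based estimator that attain it. Thus the parametric rate is essentially optimal at every radial law when $n\le d$, and it can be beaten as soon as $n$ exceeds $d$ by a polylogarithmic factor.

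## 1 Introduction

We study how weak an edge can be detected in a high dimensional graphical model with unknown marginals. The data are $n$ independent copies of a vector $X\in\mathbb R^d$, and the graph is the pattern of nonzero entries of an inverse correlation matrix $\Theta$. For Gaussian data with sparse, well-conditioned $\Theta$, the CLIME estimator [3] finds edges of size $\sqrt{(\log d)/n}$, and this order is optimal [4, 18].

The same rate survives in much larger models. In [12, 20] it is obtained for Gaussian vectors observed through unknown increasing functions. Liu, Han and Zhang [13] replace the Gaussian vector by an elliptical one with an arbitrary radial variable $\xi$, and show that CLIME applied to Kendall's tau still attains the rate. Later work gives spectral norm bounds [8, 19] and confidence intervals for single edges [1]. All these rates are of parametric order.

They are called optimal because the family contains the Gaussian model. That argument concerns one radial law and leaves open what is possible at the others. It also does not extend to all of them, because it hands the latent vector to the statistician. If $\xi$ is constant, the latent laws for different $\Theta$ are mutually singular. A lower bound valid for every $\xi$ must therefore measure the information destroyed by the unknown marginals.

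In this paper we prove such a bound and match it. Throughout, $d\to\infty$ and $n$ is at most a fixed power of $d$.

* **Lower bound (Theorem 5.2).** For every radial law, even a known one, no procedure detects an edge of size $r_{n,d}/\log^Cd$. If $\log d\le n\le d^{1-\epsilon}$, the rate of [13] is optimal up to a constant at every radial law.
* **Matching example (Theorem 5.1).** For an explicit radial law and $n\ge\log^Cd$, a rank-based estimator has error at most $r_{n,d}\log^Cd$ on all graphs of bounded degree and bounded condition number.

At $n=d^2$, for instance, the best rate is $1/n$ up to logarithms. In our example the gain is invisible in any fixed half of the variables. It comes from recovering radii exactly and using them to calibrate all $d$ marginals together.

## 2 Background on Transelliptical Distributions

**Definition 2.1** ([13]). Let $\Sigma$ be a positive definite correlation matrix. We write $X\sim TE_d(\Sigma,\xi;f)$ if, for strictly increasing $f_1,\dots,f_d$,
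$$Z:=(f_1(X_1),\dots,f_d(X_d))^T\overset d=\xi\,\Sigma^{1/2}U,$$
where $U$ is uniform on the unit sphere and $\xi>0$ is independent of $U$.

Put $\Theta=\Sigma^{-1}$ and $\Omega_{jk}=\Theta_{jk}/\sqrt{\Theta_{jj}\Theta_{kk}}$. The graph joins $j\ne k$ when $\Theta_{jk}\neq0$. Note that $Z^T\Theta Z=\xi^2$. Observations are the rows of the data matrix, and ranks are taken within columns.

Let $\|\cdot\|_{L_1}$ be the largest absolute row sum and $\|\cdot\|_{\max}$ the largest absolute entry. For $s,M\ge2$ define
$$\mathcal C(s,M)=\{\Sigma:\ \Theta\text{ has at most }s\text{ nonzeros per row},\ \|\Theta\|_{L_1}\le M,\ \|\Sigma\|_2\le M\}.$$
On this class the eigenvalues of $\Sigma$ lie in $[1/M,M]$.

We fix $s,M,a$, assume $n\le d^a$, and take $d$ large. Write $\ell=\log d$. The symbols $\lesssim$ and $\asymp$ hide constants depending on $s,M,a$. The letter $L$ denotes $\ell^C$ for an absolute constant $C$ that may change from line to line. A quantity is *negligible* if it is $O(d^{-k})$ for every $k$.

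We use four standard facts.

* **Matrix Chernoff** [17]. Consider independent positive semidefinite $p\times p$ matrices of norm at most $R$, whose sum has mean $\succeq\mu I$. The sum is $\succeq\mu I/2$ with probability at least $1-pe^{-\mu/(8R)}$.
* **Gaussian divergence** [16, §1.3]. For a standard Gaussian vector $g$ and a Lipschitz vector field $V$, put $DV=g\cdot V-\operatorname{div}V$. Then $E[V\cdot\nabla F]=E[F\,DV]$ for Lipschitz $F$, and $E(DV)^2\le E|V|^2+E\|\nabla V\|_F^2$.
* **Wick products** [10, Ch. 3]. For centered jointly Gaussian variables, write $[\![u_1\cdots u_m]\!]$ for the Wick product. Different degrees are orthogonal, and $E[\![u_1\cdots u_m]\!][\![v_1\cdots v_m]\!]=\sum_{\pi}\prod_iE\,u_iv_{\pi(i)}$, the sum being over permutations.
* **Median of means.** With $m$ independent copies of a variable of variance $\sigma^2$, split into $\lceil\ell^2\rceil$ groups, the median of the group means has error $O(\sigma\ell/\sqrt m)$ outside an event of negligible probability.

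The next lemma reduces lower bounds to rank procedures. The use of Ramsey's theorem for this purpose goes back to work on comparison algorithms [15].

**Lemma 2.1.** Fix $n,d$, finitely many elliptical laws for $Z$, a procedure $\Psi$ with finitely many outputs, and $\epsilon>0$. There are random increasing homeomorphisms $f_j$, independent of $Z$, and a randomized rank procedure whose output law is within $\epsilon$ of that of $\Psi(X)$ in total variation under each of these laws.

*Proof.* Partition $\mathbb R$ into $Q$ intervals so that, with probability near one, no two entries of a column of $Z$ share an interval.

Color each set of $nd$ positive integers as follows. Split it in increasing order into $d$ groups of size $n$. Given a rank pattern, draw entry $(i,j)$ independently and uniformly from $[x,x+1]$, where $x$ is the element of group $j$ with the prescribed rank. The color records the output law of $\Psi$ for every pattern, rounded to a fine grid. Ramsey's theorem gives a set of $dQ$ integers whose $nd$-subsets all have one color. Split it into consecutive groups $x_{j1}<\dots<x_{jQ}$.

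Let $f_j^{-1}$ map the $t$-th interval increasingly into $[0,\kappa]$ and then add $x_{jt}$ and an independent uniform variable on $[0,1-2\kappa]$. When no interval is shared, the data are within $O(nd\kappa)$ in total variation of the uniform draws above. The common color then defines the required rank procedure. Finally, make each $f_j^{-1}$ a homeomorphism by changing it on a set of arbitrarily small probability. ∎

## 3 A Favorable Transelliptical Model

Let $p_\nu$ be the $\chi^2_\nu$ density and put $\Delta=\sqrt d/\ell$.

**Definition 3.1.** The radial variable $\xi^*$ is an equal mixture of two types.

* *Lattice type:* $(\xi^*)^2=t$ with probability proportional to $p_d(t)$, for $t\in\{\Delta,2\Delta,\dots\}$.
* *Wide type:* $\xi^*=W\chi_d$, where $W$ is independent of $\chi_d$ and $P(W>t)=(3/t)^3$ for $t\ge3$.

This law depends only on $d$ and has a finite second moment. The lattice rows carry the signal. The wide rows make the empirical marginals accurate over the whole range of the lattice rows.

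**Lemma 3.1.** For a lattice row, the joint law of any $k\le d/2$ linear forms in $Z$ has a density with respect to their law under $N(0,\Sigma)$, and this density is uniformly within $e^{-\ell^2}$ of one.

*Proof.* By rotation invariance it suffices to treat the first $k$ coordinates of $\xi^*U$. Their density divided by the standard Gaussian density is
$$\sum_{t\in\Delta\mathbb Z}p_{d-k}(t-|x|^2)\Big/\sum_{t\in\Delta\mathbb Z}p_d(t).$$
For $\nu\ge d/2$ and any $u$, Poisson summation gives
$$\Big|\Delta\sum_{t\in\Delta\mathbb Z}p_\nu(t-u)-1\Big|\le\sum_{m\ne0}\Big(1+\frac{16\pi^2m^2}{\Delta^2}\Big)^{-d/8}\le d\Big(1+\frac{16\pi^2\ell^2}d\Big)^{1-d/8}.$$
The right side is $e^{-(2\pi^2-o(1))\ell^2}$. ∎

**Remark 3.1.** On any fixed set of at most $d/2$ columns, the sample is thus within negligible total variation of a sample from a transformed Gaussian scale mixture. Revealing the scales and transformations leaves Gaussian data. So no procedure reading only those columns can distinguish $\Sigma=I$ from a single edge of size $o(n^{-1/2})$.

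Lemma 3.1 lets us compute under the Gaussian law. In the rest of this section $Z\sim N(0,\Sigma)$ with $\Sigma\in\mathcal C(s,M)$. We write $E_\gamma$, $\operatorname{Var}_\gamma$ and $\|\cdot\|$ for expectation, variance and $L^2$ norm under this law.

Put $y=\Theta Z$ and $\eta=y-Z$. Since $E_\gamma yZ^T=I$, the variable $\eta_j$ is independent of $Z_j$. Its variance is $\sigma_j^2=\Theta_{jj}-1$, and $\sigma_j$ is comparable to the Euclidean norm of the $j$-th row of $\Theta-I$.

Errors $e_j(Z_j)$ in the coordinates change $Z^T\Theta Z$ by $2y\cdot e$ to first order. The next lemma shows that errors in different coordinates cannot cancel. It is an analogue of the eigenvalue bounds of [7] for additive functions.

**Lemma 3.2.** For bounded measurable $e_j=e_j(Z_j)$,
$$\operatorname{Var}_\gamma(y\cdot e)\asymp\sum_j\operatorname{Var}_\gamma(y_je_j)\ge\sum_j\sigma_j^2\|e_j\|^2.$$

*Proof.* The last inequality follows by conditioning on $Z_j$. Expand $e_j=\sum_mc_{j,m}[\![Z_j^m]\!]$. The component of $y_je_j$ of degree $m\ge1$ is
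$$P_{j,m}=c_{j,m-1}[\![y_jZ_j^{m-1}]\!]+(m+1)c_{j,m+1}[\![Z_j^m]\!].\tag{1}$$
With $\beta_{j,m}=c_{j,m-1}+(m+1)c_{j,m+1}$, we have
$$\|P_{j,m}\|^2=m!\,\beta_{j,m}^2+(m-1)!\,\sigma_j^2c_{j,m-1}^2.$$

We first show that $\|\sum_jP_{j,m}\|^2\asymp\sum_j\|P_{j,m}\|^2$ uniformly in $m\ge3$. By Wick's formula, the correlation of $P_{j,m}$ and $P_{k,m}$ is at most $m|\Sigma_{jk}|^{m-2}$ in absolute value. The sum of these bounds over $k\ne j$ is at most $mM^2(1-1/M)^{m-4}$ for $m\ge4$. This is below $1/2$ for $m\ge m_0(M)$, which settles those degrees.

For bounded $m$, the norm of a homogeneous Wick polynomial in $Z$ is comparable to the Euclidean norm of its coefficients, by the eigenvalue bounds on $\Sigma$. When $m\ge3$, different $j$ use disjoint sets of monomials $Z_j^{m-1}Z_k$. This settles $3\le m<m_0$.

For $m=1,2$, each monomial occurs in at most $s$ summands, which completes the upper bound on $v:=\operatorname{Var}_\gamma(y\cdot e)$. For the lower bound, degrees 3 and 4 give
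$$\sum_j\sigma_j^2(c_{j,2}^2+c_{j,3}^2)\lesssim v.$$
In degree 2, the coefficient of $[\![Z_j^2]\!]$ is
$$\Theta_{jj}c_{j,1}+3c_{j,3}=\beta_{j,2}+\sigma_j^2c_{j,1},$$
and the squares of these coefficients sum to $O(v)$. Hence $\sum_j\sigma_j^2c_{j,1}^2\lesssim v$, and then $\sum_j\beta_{j,2}^2\lesssim v$.

In degree 1, the coefficient vector is $\Theta\beta_{\cdot,1}-2(\Theta-I)c_{\cdot,2}$. Sparsity gives $|(\Theta-I)c_{\cdot,2}|^2\lesssim\sum_j\sigma_j^2c_{j,2}^2$. Hence $\sum_j\beta_{j,1}^2\lesssim v$, and then $\sum_j\sigma_j^2c_{j,0}^2\lesssim v$. ∎

We next give a polynomial that detects an error in $\Omega_{jk}$ and is orthogonal to every first-order marginal error. For $j\ne k$ put $\omega=\Omega_{jk}$, $Y_j=y_j/\sqrt{\Theta_{jj}}$, and
$$w=(Y_j^2+Y_k^2)\big(\tfrac12Y_jY_k-2\omega\big)-2Y_jY_k+3\omega.\tag{2}$$

**Lemma 3.3.** The variable $w$ has mean zero and is independent of $(Z_l)_{l\ne j,k}$. For symmetric $H$ and functions $e_l(Z_l)$ bounded by $\varepsilon$,
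$$E_\gamma[w\,Z^THZ]=\frac{2H_{jk}}{\sqrt{\Theta_{jj}\Theta_{kk}}}-\omega\Big(\frac{H_{jj}}{\Theta_{jj}}+\frac{H_{kk}}{\Theta_{kk}}\Big),\tag{3}$$
$$E_\gamma[w\,y\cdot e]=0,\qquad|E_\gamma[w\,e^T\Theta e]|\lesssim\varepsilon\sqrt{\operatorname{Var}_\gamma(y\cdot e)}.\tag{4}$$
The right side of (3) is twice the derivative of $\Omega_{jk}$ when $\Theta$ moves in the direction $H$.

*Proof.* Independence follows from $E_\gamma yZ^T=I$. Since $E_\gamma Y_jY_k=\omega$, expansion gives $w=w_2+w_4$, where
$$w_2=[\![Y_jY_k]\!]-\tfrac\omega2\big([\![Y_j^2]\!]+[\![Y_k^2]\!]\big),\qquad w_4=\tfrac12\big([\![Y_j^3Y_k]\!]+[\![Y_jY_k^3]\!]\big).$$
This gives the zero mean and, by Wick's formula, (3).

For $l\ne j,k$, every term of $P_{l,2}$ and $P_{l,4}$ in (1) contains $Z_l$, so it is orthogonal to $w$. For $l=j$, Wick's formula gives
$$E_\gamma[w_2P_{j,2}]=-3c_{j,3}\,\omega/\Theta_{jj},\qquad E_\gamma[w_4P_{j,4}]=3c_{j,3}\,\omega/\Theta_{jj}.$$
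These cancel, and the case $l=k$ is symmetric.

In $\sum_{l,l'}\Theta_{ll'}E_\gamma[we_le_{l'}]$, only the $O(s)$ terms with an index in $\{j,k\}$ survive. A term with $l=j\ne l'$ is $O(\varepsilon\sigma_j\|e_j\|)$, because $|\Theta_{jl'}|\lesssim\sigma_j$. So is the term with $l=l'=j$, because $E_\gamma[w\mid Z_j]=-\omega(Z_j^2-1)/(2\Theta_{jj})$ and $|\omega|\lesssim\sigma_j$. Lemma 3.2 completes the proof. ∎

## 4 Rank-based Calibration Estimator

Assume $\xi=\xi^*$. Split the rows into $2T+2$ batches of nearly equal size, where $T=\lceil\log_2n\rceil$. Each batch has $\gtrsim n/\ell$ rows. If a step below is undefined, return the identity matrix.

### 4.1 Pilot Estimates and Recovery of the Radii

Apply the estimator of [13] to the first batch: run CLIME with tuning parameter $\lambda=\ell^2/\sqrt n$ on the matrix $\hat S_{jk}=\sin(\pi\hat\tau_{jk}/2)$. Hoeffding's inequality for U-statistics gives $\|\hat S-\Sigma\|_{\max}\le\lambda/M$ outside a negligible event. On that event the entrywise error of CLIME is at most $4M\lambda$ [3]. After symmetrizing and normalizing the diagonal, we obtain $\bar\Omega$ with
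$$\|\bar\Omega-\Omega\|_{\max}\le\delta_0:=\ell^3/\sqrt n.$$

Whenever $\|\bar\Omega-\Omega\|_{\max}\le\delta=o(1)$, we *threshold* as follows. Set the entries of absolute value at most $\delta$ to zero and call the result $\hat\Omega$. Put $\hat\Theta=\Lambda\hat\Omega\Lambda$ with $\Lambda=\operatorname{diag}(\hat\Omega^{-1})^{1/2}$. Since $\|\hat\Omega-\Omega\|_2\le2s\delta$ and $\Omega\succeq M^{-2}I$,
$$\operatorname{supp}\hat\Theta\subseteq\operatorname{supp}\Theta,\qquad\|\hat\Theta-\Theta\|_{L_1}\lesssim\delta.\tag{5}$$

If $n<d\ell^{C_1}$, where $C_1$ is a large absolute constant, threshold at $\delta_0$ and stop. Otherwise use this $\hat\Theta$ in three preparatory steps.

1. Let $F$ be the distribution function of the equal mixture of $N(0,1)$ and $W\cdot N(0,1)$. Let $\hat F_j$ be the empirical distribution function of column $j$ in the first batch. For each later row put $\tilde Z_j=F^{-1}(\hat F_j(X_j))$.
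2. Keep a row if $\max_j|\tilde Z_j|\le\ell-1$ and $\tilde Z^T\hat\Theta\tilde Z<3d$. Estimate its squared radius by rounding $\tilde Z^T\hat\Theta\tilde Z$ to $\Delta\mathbb Z$.
3. Cut each coordinate axis into $K=\lfloor n/(d\ell^6)\rfloor$ *cells* at equally spaced empirical quantiles of the kept rows of the second batch.

Put $\varepsilon=\ell^6/\sqrt n$. Regard $e^0_j=(\tilde Z_j-Z_j)1\{|Z_j|\le\ell\}$ as a function of $Z_j$, and regard the cells as intervals for $Z_j$.

**Lemma 4.1.** Suppose $n\ge d\ell^{C_1}$. Outside a negligible event:

(i) $|e_j^0|\le\varepsilon$, and for $x,x'\in[-\ell,\ell]$,
$$|e^0_j(x)-e^0_j(x')|\le L\big(\sqrt{|x-x'|/n}+1/n\big);$$

(ii) the kept rows are exactly the lattice rows, and their radii are recovered exactly;

(iii) each cell has standard Gaussian probability $\asymp1/K$.

*Proof.* Work on the latent scale. By Lemma 3.1, the distribution function of $Z_j$ differs negligibly from $F$. Bernstein's inequality on a grid gives $\|\hat F_j-F\|_\infty\lesssim\ell^{3/2}/\sqrt n$. It also bounds the increments of $\hat F_j-F$ by the right side in (i). Now $F'(x)\gtrsim(1+|x|)^{-4}$ and $F''$ is bounded. Hence $e_j^0=(\hat F_j-F)/F'+O(L/n)$ on $[-\ell,\ell]$, which proves (i).

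If $\max_j|\tilde Z_j|\le\ell-1$, monotonicity gives $\max_j|Z_j|\le\ell$. Then (i) and (5) give
$$|\tilde Z^T\hat\Theta\tilde Z-\xi^2|\le Ld/\sqrt n<\Delta/2.$$
Outside a negligible event, wide rows have $\xi^2\ge4d$, while lattice rows have $\xi^2\le2d$ and $\max_j|Z_j|\le\ell-2$. For the lattice rows this follows from Lemma 3.1, applied to three groups of coordinates of $\xi U$ and to each $Z_j$. This proves (ii).

Each cell contains $\gtrsim d$ rows of the second batch, so (iii) follows from binomial tail bounds and Lemma 3.1. ∎

### 4.2 Iterated Calibration

We perform $T$ rounds. A round starts from $\bar\Omega$ and an error bound $\delta$, and uses the kept rows of two fresh batches.

1. **Threshold** at $\delta$ to obtain $\hat\Omega$ and $\hat\Theta$.
2. **Calibrate.** On the first batch, let $(\hat\mu,\hat v)$ minimize the sum of squares of
$$\tilde Z^T\hat\Theta\tilde Z-\xi^2-\mu-2\sum_j(\hat\Theta\tilde Z)_j\,v_j(X_j).\tag{6}$$
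Here $\mu\in\mathbb R$, and each $v_j$ is constant on cells with $|v_j|\le\varepsilon$.
3. **Correct.** On the second batch compute
$$R=(\tilde Z-\hat v)^T\hat\Theta(\tilde Z-\hat v)-\xi^2-\hat\mu.$$
For each pair $j<k$, compute $\hat w$ from (2) with $(\hat\Theta,\tilde Z)$ in place of $(\Theta,Z)$. The new $\bar\Omega_{jk}$ is $\hat\Omega_{jk}$ minus half the median of means of $\hat wR$.

The new error bound is
$$\delta'=\ell^{C_2}h/\sqrt n,\qquad h=\sqrt d\,\delta+d/n,\tag{7}$$
where $C_2$ is an absolute constant. The procedure uses only ranks, and its optimization steps are linear or convex quadratic programs.

To raise the confidence level, we run it on $\lceil\ell^2\rceil$ disjoint subsamples. We take the entrywise median of the final matrices $\bar\Omega$ and threshold at their common error bound.

## 5 Asymptotic Properties

### 5.1 The Rate Is Attained

**Theorem 5.1.** There is an absolute constant $C$ with the following property. Fix $s,M,a$, let $d$ be sufficiently large, and let $\log^Cd\le n\le d^a$. If $X\sim TE_d(\Sigma,\xi^*;f)$ with $\Sigma\in\mathcal C(s,M)$, then with probability at least $1-d^{-2}$,
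$$\|\hat\Theta-\Theta\|_2\le\|\hat\Theta-\Theta\|_{L_1}\le r_{n,d}\log^Cd,\qquad\operatorname{supp}\hat\Theta\subseteq\operatorname{supp}\Theta.$$
On this event the graph is recovered exactly if every nonzero $|\Theta_{jk}|$ exceeds $r_{n,d}\log^Cd$.

*Proof.* We first analyze one run. If $n<d\ell^{C_1}$, then (5) with $\delta=\delta_0$ suffices.

Otherwise condition on the first two batches and on the row types. By Lemma 4.1, we may analyze the procedure that uses the true types and radii and has $\tilde Z=Z+e^0$. Outside a negligible event, each batch contains $m\gtrsim n/\ell$ independent lattice rows. Write $E$ for expectation over a lattice row and $\|\cdot\|_m$ for the empirical $L^2$ norm on the calibration batch.

Consider a round that starts with a valid bound $\delta\le\delta_0$, and put $H=\hat\Theta-\Theta$. We show that (7) is a valid bound with conditional probability at least $1-2\ell^{-2}$.

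*Step 1: the empirical norm controls the Gaussian norm.* Let $\mathcal L$ be the space of functions $\mu+y\cdot v$ with each $v_j$ constant on cells. We claim that, outside a negligible event,
$$\|P\|\le2\|P\|_m\quad\text{for all }P\in\mathcal L.\tag{8}$$

Take $\|P\|=1$ and write $P=E_\gamma P+\sum_jP_j$, where $P_j$ is $y_jv_j$ minus its Gaussian mean. Lemma 3.2 gives $\sum_j\|P_j\|^2\lesssim1$.

Consider a cell $I$, and let $z_I$ and $\tau_I$ be the mean and standard deviation of a standard Gaussian conditioned on $I$. The cell has probability $\gtrsim1/n$. So $|z_I|\lesssim\sqrt\ell$, and the point of $I$ nearest zero is $O(\sqrt\ell)$. The conditional density is therefore at most $O(\max(|I|^{-1},\sqrt\ell))$, which gives $\tau_I\gtrsim\min(|I|,\ell^{-1/2})$.

On $\{Z_j\in I\}$, the function $P_j$ is a combination of the conditionally orthonormal variables $1$, $(Z_j-z_I)/\tau_I$ and $\bar\eta_j=\eta_j/\sigma_j$, the last being omitted if $\sigma_j=0$. Its coefficients are $O(\sqrt K\|P_j\|)$. Summing over $j$ gives the pointwise bound
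$$|P|\lesssim\sqrt{dK\ell}\,(\ell+\zeta),\qquad\zeta=\max_j(|Z_j|+|\bar\eta_j|).\tag{9}$$

Apply Lemma 3.1 to each product $P_jP_k$. It shows that $EP^2-1$ is negligible. By (9) and Gaussian tails, so is $E[P^21\{\zeta>\ell\}]$. On $\{\zeta\le\ell\}$ we have $P^2\lesssim dK\ell^3\le n/\ell^3$. These bounds are uniform in $P$. Matrix Chernoff, applied to the truncated Gram matrix of an orthonormal basis of $\mathcal L$, gives (8) with failure probability at most $(dK+1)e^{-c\ell^2}$.

*Step 2: the calibrated residual is small.* Define
$$N_{\mu,v}=Z^THZ+2y\cdot(e^0-v)-\mu.$$
When $\max_j|Z_j|\le\ell$, the expression (6) differs from $N_{\mu,v}$ by $O(d\ell\delta\varepsilon+d\varepsilon^2)\le Ld/n$.

On each cell $I$, let $v_j^*$ equal $e_j^0$ at some point of $I\cap[-\ell,\ell]$. By Lemma 4.1, up to a negligible term,
$$\|y_j(e_j^0-v_j^*)\|^2\le\frac LK\sum_I\Big(\frac{|I\cap[-\ell,\ell]|}n+\frac1{n^2}\Big)\le\frac{Ld}{n^2}.$$
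Also $\operatorname{Var}_\gamma(Z^THZ)=2\operatorname{tr}(H\Sigma H\Sigma)\lesssim d\delta^2$. Choose $\mu^*$ so that $N_{\mu^*,v^*}$ has Gaussian mean zero. Lemma 3.2 then gives $\|N_{\mu^*,v^*}\|\le Lh$.

The square of this function is a sum of polynomially many terms, each of polynomial size and depending on boundedly many linear forms. By Lemma 3.1, its expectations under $E$ and $E_\gamma$ differ negligibly. Markov's inequality gives $\|N_{\mu^*,v^*}\|_m\le Lh$ with probability at least $1-\ell^{-2}$.

Minimality in (6) gives the same empirical bound for $N_{\hat\mu,\hat v}$. The difference of the two functions lies in $\mathcal L$, so (8) yields $\|N_{\hat\mu,\hat v}\|\le Lh$. Put $e=e^0-\hat v$, so that $|e_j|\le2\varepsilon$ and
$$R=Z^THZ+2y\cdot e-\hat\mu+e^T\Theta e+2Z^THe+e^THe.\tag{10}$$
The last three terms have norm at most $Ld/n$. We conclude that
$$\|R\|\le Lh,\qquad\sqrt{\operatorname{Var}_\gamma(y\cdot e)}\le Lh.\tag{11}$$

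*Step 3: the correction gains a factor $\sqrt n$.* Multiply (10) by $w$ and take Gaussian expectations.

* By (3), the first term gives $2(\hat\Omega_{jk}-\Omega_{jk})+O(\delta^2)$.
* The second and third terms give zero.
* By (4) and (11), the fourth gives at most $L\varepsilon h$.
* In the last two terms, only $O(s)$ summands involve $j$ or $k$, and the others vanish by independence. They give $O(\delta\varepsilon)$.

Since $\delta\le h$ and $\delta,\varepsilon\le L/\sqrt n$,
$$|E_\gamma[wR]-2(\hat\Omega_{jk}-\Omega_{jk})|\le Lh/\sqrt n.$$
As in Step 2, Lemma 3.1 transfers this bound and the bound on $\|R\|$ to $E$.

On $\{\max_l|Z_l|\le\ell\}$ we have $|\hat w|\le L$ and $|\hat w-w|\le L/\sqrt n$. Outside a negligible event all rows of the batch lie in this set, so we may multiply $\hat wR$ by its indicator. The resulting variable has standard deviation at most $Lh$. By Cauchy–Schwarz, its mean is within $Lh/\sqrt n$ of $E[wR]$. The median-of-means bound and a union bound over pairs prove (7).

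*Step 4: iteration.* The exponent $C_2$ depends neither on the round nor on $C_1$. For $C_1$ large, (7) gives $\delta'\le\delta_0$ and
$$\delta'\le\delta/2+\ell^{C_2}dn^{-3/2}.$$
After $T$ rounds the error is at most $Ldn^{-3/2}$, with probability $1-O(1/\ell)$.

Passing to subsamples costs another factor $L$, and taking their median makes the failure probability negligible. The theorem follows from (5). ∎

### 5.2 No Radial Law Does Better

Let $\Sigma^{jk}(\rho)$ be the identity matrix with entries $(j,k)$ and $(k,j)$ replaced by $\rho$. For $0<\rho\le1/2$ it belongs to $\mathcal C(2,2)$. Its graph is the single edge $\{j,k\}$, and $|\Theta_{jk}|\ge\rho$.

**Theorem 5.2.** The following statements hold as $d\to\infty$, uniformly over all radial laws $\xi$. The law may depend on $n$ and $d$ and may be known to the statistician.

(a) Fix $a$, let $n\le d^a$, and put $\rho=r_{n,d}/\log^Cd$ for a sufficiently large absolute constant $C$. For every test of $\Sigma=I$ against $\Sigma=\Sigma^{12}(\rho)$, the two error probabilities, each maximized over $f$, sum to at least $1-o(1)$.

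(b) Fix $\epsilon\in(0,1)$, let $\log d\le n\le d^{1-\epsilon}$, and put $\rho=c_\epsilon\sqrt{(\log d)/n}$ for a sufficiently small $c_\epsilon>0$. For every graph estimator there are $j,k,f$ such that it recovers the graph of $\Sigma^{jk}(\rho)$ with probability $o(1)$.

By (a), every estimator of $\Theta$ has entrywise error at least $\rho/2$ with worst-case probability at least $1/2-o(1)$. Hence Theorem 5.1 is optimal up to logarithms among all estimators and all radial laws.

The idea is to compensate for a change of $\Sigma$ by deforming the other columns monotonically, which leaves the ranks unchanged. Keeping all radii fixed imposes $n$ constraints, so each column needs about $n/d$ degrees of freedom. The roughness of such deformations produces the factor $n/d$.

Fix arbitrary radii $\xi_1,\dots,\xi_n>0$. Let $g$ be an $n\times d$ standard Gaussian matrix with rows $g_i$. Let $J$ have ones at $(1,2)$ and $(2,1)$ and zeros elsewhere, and put
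$$Z_i(\theta)=\xi_ie^{\theta J}g_i/|g_i|,\qquad q_i=2g_{i1}g_{i2}.$$
Up to a rescaling of two columns, this is the latent sample for $\Sigma^{12}(\tanh2\theta)$ given the radii.

**Lemma 5.1.** There are functions $\psi(g)\in[0,1]$ and $S(g)$ such that, uniformly in the radii, $1-E\psi$ is negligible and
$$ES^2\le L\,\frac{n^2}d\Big(1+\frac nd\Big).$$
For every $[0,1]$-valued function $\Phi$ of the ranks, $u(\theta)=E[\psi\,\Phi(Z(\theta))]$ satisfies
$$u(\theta)-u(0)=\int_0^\theta E\Big[\Phi(Z(t))\Big(\psi\sum_iq_i-S\Big)\Big]dt.\tag{12}$$

*Proof. Step 1: a basis of deformations.* In this proof let $K=\max(2,\lceil\ell^7n/d\rceil)$. Let $\varphi_1,\dots,\varphi_K$ be the piecewise linear hat functions on the uniform $K$-point grid of $\mathbb R/\mathbb Z$. They sum to one and are $K$-Lipschitz. For $j\ge3$ put $x_{ij}=\log|Z_{ij}|$, which does not depend on $\theta$. Define $n\times K$ matrices $B_j$ by
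$$(B_j)_{ik}=g_{ij}^2\varphi_k(x_{ij}),\qquad B=(B_3,\dots,B_d).$$
The radii enter only as shifts of periodic functions.

We claim that, outside a negligible event, the following hold with absolute constants $c,C$:

(i) $\max_{i,j}|g_{ij}|\le\ell$ and $\min_i|g_i|^2\ge d/2$;

(ii) for each $j,k$, at most $\nu=Cn/K+\ell^2$ rows have $x_{ij}\in\operatorname{supp}\varphi_k$;

(iii) $BB^T\succeq cdI$.

Claim (i) is standard. The density of $\log|U_1|$ is proportional to $e^t(1-e^{2t})^{(d-3)/2}$ on $t<0$. It is unimodal and bounded by an absolute constant, so its reduction modulo one has bounded density. Rows are independent, and a binomial tail bound gives (ii). Note that $\nu\lesssim d/\ell^7$.

For (iii), group the columns $j\ge3$ into disjoint pairs $(j,j')$ and put $Q_{jj'}=(B_j-B_{j'})(B_j-B_{j'})^T$. Then $BB^T\succeq\frac12\sum Q_{jj'}$. Exchanging $g_{ij}$ and $g_{ij'}$ preserves the law of $g$ and all row norms, and it changes the sign of row $i$ of $B_j-B_{j'}$.

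Condition on $g$ up to all such exchanges. The matrices $Q_{jj'}$ become independent, their norms and diagonals are fixed, and their means equal their diagonals. On (i) and (ii), the row and column sums of $B_j$ give $\|Q_{jj'}\|_2\lesssim\ell^4\nu\lesssim d/\ell^3$.

The $i$-th diagonal entry of $Q_{jj'}$ is bounded below by a constant whenever $|g_{ij}|\ge1$ and $|g_{ij'}|\le1/2$. So, outside a negligible event, every diagonal entry of $\sum Q_{jj'}$ is $\gtrsim d$. Matrix Chernoff gives (iii), with conditional failure probability at most $ne^{-c\ell^3}$.

*Step 2: the vector field.* Put $B^+=B^T(BB^T)^{-1}$ and $b=B^+q$. Let $V=V^0+V^1$, where $V^0_i=-Jg_i$, and $V^1$ is supported on the columns $j\ge3$ with
$$V^1_{ij}=(\mathcal Tb)_{ij}:=g_{ij}\sum_kb_{jk}\varphi_k(x_{ij}).$$
Then $g_i\cdot V_i=-q_i+(Bb)_i=0$, so $V$ preserves every row norm. Consequently
$$(\partial_\theta+V\cdot\nabla)Z_{ij}=\begin{cases}0,&j\le2,\\ Z_{ij}\sum_kb_{jk}\varphi_k(\log|Z_{ij}|),&j\ge3.\end{cases}\tag{13}$$
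Thus all entries of a column move according to one Lipschitz function of their position.

Let $\psi$ be a product of Lipschitz cutoffs in $\max|g_{ij}|$, $\min|g_i|^2$ and $\lambda_{\min}(BB^T)$. Choose them to equal one under (i) and (iii), and to vanish when the corresponding bound fails by a factor of two. Then $\psi$, $\psi V^0$ and $\psi V^1$ are compactly supported, with Lipschitz constants polynomial in $d$, uniformly in the radii. Since $\operatorname{tr}J=0$,
$$D(\psi V)=-\psi\sum_iq_i+S,\qquad S:=D(\psi V^1)-V^0\cdot\nabla\psi.$$

*Step 3: the size of $S$.* By these polynomial bounds, the event where (i)–(iii) fail contributes negligibly to $E|\psi V^1|^2$, $E\|\nabla(\psi V^1)\|_F^2$ and $E(V^0\cdot\nabla\psi)^2$. So work under (i)–(iii), where $\psi=1$ and $\nabla\psi=0$ almost everywhere. With $\alpha=(BB^T)^{-1}q$,
$$|b|^2\le Ln/d,\qquad|\alpha|^2\le Ln/d^2,\qquad\|\mathcal T\|_2^2\le L\nu.$$

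The functions $g_{ij}\varphi_k(x_{ij})$ and $g_{ij}^2\varphi_k(x_{ij})$ depend only on row $i$. Each has gradient equal to $O(LK)$ times the $j$-th unit vector plus $O(LK)\,g_i/|g_i|^2$. This gradient vanishes unless $x_{ij}\in\operatorname{supp}\varphi_k$. Holding $b$ and $\alpha$ fixed, (ii) and Cauchy–Schwarz give
$$\|\nabla(\mathcal Tb)\|_F^2+\|\nabla(Bb)\|_F^2\le LK^2\nu|b|^2,\qquad\|\nabla(B^T\alpha)\|_F^2\le LK^2d|\alpha|^2.$$

The derivative of $b=B^+q$ in any direction is
$$\partial b=B^+\big(\partial q-(\partial B)b\big)+(I-B^+B)(\partial B)^T\alpha.$$
Here $I-B^+B$ is an orthogonal projection, $\|B^+\|_2^2\lesssim1/d$, and $\|\nabla q\|_F^2\le Ln$. As $\nu\le d$, we get $\|\nabla b\|_F^2\le LK^2n/d$. The product rule now yields
$$|V^1|^2+\|\nabla V^1\|_F^2\le LK^2\nu\,\frac nd\le L\,\frac{n^2}d\Big(1+\frac nd\Big).$$
The Gaussian divergence inequality gives the bound on $ES^2$.

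*Step 4: integration by parts.* For $\kappa>0$, the function
$$\Phi_\kappa(Z)=\Phi(Z)\prod_j\prod_{i<i'}\min\big(1,|Z_{ij}-Z_{i'j}|/\kappa\big)$$
is Lipschitz. By (13), on the support of $\psi$ each gap $|Z_{ij}-Z_{i'j}|$ changes at a speed at most a constant times the gap. Therefore $\psi(\partial_\theta+V\cdot\nabla)\Phi_\kappa$ is bounded independently of $\kappa$, and it vanishes when all gaps exceed $\kappa$. Its expectation tends to zero as $\kappa\to0$. Moreover,
$$\frac d{d\theta}E[\psi\Phi_\kappa]=E[\psi(\partial_\theta+V\cdot\nabla)\Phi_\kappa]-E[\Phi_\kappa D(\psi V)].$$
Integrating in $\theta$ and letting $\kappa\to0$ proves (12). ∎

*Proof of Theorem 5.2.* By Lemma 2.1 it suffices to consider randomized rank procedures. Choose $\theta\le\rho$ with $\tanh2\theta=\rho$.

(a) Since $E(\sum_iq_i)^2=4n$, Lemma 5.1 gives
$$|u(\theta)-u(0)|\le L\rho\sqrt n\,(1+n/d)=o(1).$$
Removing $\psi$ costs a negligible amount. Averaging over the radii proves (a).

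(b) Under $\Sigma=I$, some single-edge graph is returned with probability at most $1/\binom d2$. Relabel so that its edge is $\{1,2\}$. Let $\Phi$ be the conditional probability of this output given the ranks.

Since $\ell\le n$, Bernstein's inequality gives $P(|\sum_iq_i|>C\sqrt{n\ell})\le d^{-2}$. By Cauchy–Schwarz, this event contributes at most $2\sqrt n/d$ to $E|\sum_iq_i|$. Hence (12) implies
$$u(\theta)\le u(0)+\int_0^\theta\big(C\sqrt{n\ell}\;u(t)+Ln/\sqrt d\big)\,dt.$$
Gronwall's inequality gives
$$u(\theta)\le\big(u(0)+L\sqrt{n/d}\big)\,d^{Cc_\epsilon}.$$
Average over the radii and remove $\psi$. The probability of recovery is at most $Ld^{Cc_\epsilon-\epsilon/2}$, which tends to zero if $Cc_\epsilon<\epsilon/2$. ∎

## 6 Discussion and Comparison with Related Work

The results of [13, 1] describe what can be achieved simultaneously over radial laws. Ours describe what can be achieved at the best one. For $\log d\le n\le d^{1-\epsilon}$, Theorem 5.2 strengthens the case for Kendall's tau: knowing the radial law, whatever it is, cannot improve the order of the graph recovery threshold. When $n/d$ exceeds a power of $\log d$, Theorem 5.1 shows that the parametric rate can be improved by nearly the factor $n/d$, and Theorem 5.2 shows that this is the largest possible gain.

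Information bounds for ranks in Gaussian copulas are given in [11, 9]. They concern regular models in fixed dimension. The closest precedent we know for our calibration step is [6], where a known nonsmooth copula allows the marginals to be estimated faster than $n^{-1/2}$. Here the dependence is unknown and its dimension grows.

Several tools are borrowed. The use of Poisson summation to make a lattice-supported law look Gaussian is familiar from lattice cryptography [14, 2]. Orthogonal scores evaluated on fresh samples are standard in semiparametric inference [5].

We have not determined the logarithmic factors for $n>d^{1-\epsilon}$, nor the dependence on $s$ and $M$. The upper bound needs a constructed, known radial law, exact sparsity, and a bound on $\|\Sigma\|_2$ that [13] does not assume. The lower bound needs no condition on the radial law.
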